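# A Dichotomy for the Fast Evaluation of Integral Transforms with Semialgebraic Convolution Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic smoothness of the kernel is a sufficient condition for the fast evaluation of integral transforms. For semialgebraic convolution kernels of class $L^q$, $q>1$, in any dimension $d\ge2$, we give a condition that is necessary and sufficient for block low-rank compression on all locally refined rectangular grids. It requires that no affine change of scale can make the kernel nearly singular along a whole arc of the moment curve. If it holds, the transform can be evaluated to accuracy $\varepsilon$ on any such grid with $N$ cells in $N\,\mathrm{polylog}(N/\varepsilon)$ operations, after a grid-independent precomputation. If it fails, there are grids on which every block low-rank approximation of a certain polynomial accuracy costs at least $cN^{1+2/(d(d+1))}$. In the plane the exponent of compression is exactly $1$ or $4/3$, and in the second case any evaluation algorithm also solves Hopcroft's incidence problem for integer data.

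## 1. Introduction

Potential theory, contact mechanics and nonlocal continuum models all require the evaluation of transforms

$$Gu(x)=\int_\Omega G(y-x)\,u(y)\,dy,\qquad x\in\Omega=[0,1]^d, \tag{1}$$

with a kernel given on $\Theta=(-1,1)^d$. With $N$ cells and $N$ evaluation points, direct summation takes $N^2$ operations. Multipole methods [16], multilevel multi-integration [8] and hierarchical matrices [17, 21] reduce this to almost linear work when $G$ becomes increasingly smooth away from the origin.

Brandt and Venner [9] sought an algorithm that depends only on the continuum kernel, so that the grid can be refined freely. Van Brummelen and Venner [10] observed that in several dimensions the resulting integrated kernels are singular along whole hyperplanes. On uniform grids they recovered optimal work by softening the kernel one coordinate direction at a time. Partially integrated kernels have also been used on stretched meshes [15].

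Smoothness away from a point is therefore not necessary, and one may ask which property of the continuum kernel is. The present work answers this for semialgebraic kernels, that is, kernels whose graph is defined by finitely many polynomial equations and inequalities. The answer is that directional smoothness, with directions that may depend on position and scale, is necessary as well as sufficient.

A *grid* is any partition of $\Omega$ into axis-parallel boxes $\Omega_j$, of arbitrary sizes and aspect ratios. For points $x_i\in\Omega$ put $A_{ij}=\int_{\Omega_j}G(y-x_i)\,dy$. A *block approximation* consists of a matrix $\tilde A$ and a partition of its entries into products $I_b\times J_b$ of arbitrary index sets. If $\tilde A$ has rank $r_b$ on block $b$, its *cost* is $\sum_b r_b(|I_b|+|J_b|)$; cf. [21]. Let $W_G(N,\varepsilon)$ be the least cost that suffices for $\max_i\sum_j|A_{ij}-\tilde A_{ij}|\le\varepsilon$, for all grids and point sets of size at most $N$.

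Let $|\cdot|$ be the maximum norm and $D(z,r)=\{\zeta\in\mathbb C^d:|\zeta-z|<r\}$. For real $z$, let $\rho(f,z)$ be the largest $r\ge0$ such that $f$ is defined on $D(z,r)\cap\mathbb R^d$ and agrees there almost everywhere with a function holomorphic on $D(z,r)$. Call an affine bijection $T$ *admissible* if $T([-5,5]^d)\subset\Theta$. Finally, let $\Gamma(s)=(s,s^2,\dots,s^d)$. Positive constants $c,C$ may depend on $G$.

**Theorem 1.** *Let $d\ge2$, and let $G$ be semialgebraic and in $L^q(\Theta)$ for some $q>1$. The following are equivalent.*

1. $\displaystyle\inf_{T\text{ admissible}}\ \max_{0\le s\le1}\rho(G\circ T,\Gamma(s))>0$.
2. *For $0<\delta<1/2$, all of $\Theta$ but a set of measure $\delta$ is covered by $O(\log^d(1/\delta))$ parallelepipeds $T([-\frac14,\frac14]^d)$ with $\rho(G\circ T,0)\ge1$.*
3. *For $0<\varepsilon<1/2$ there is a piecewise polynomial $G_\varepsilon$ on simplices with $\|G-G_\varepsilon\|_{L^1}\le\varepsilon$, whose degree and number of pieces are $O(\log^C(1/\varepsilon))$.*
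4. $W_G(N,\varepsilon)=O(N\log^C(N/\varepsilon))$.

*If they hold, and $u$ is piecewise polynomial of fixed degree on a grid with $N$ cells, then (1) can be evaluated at any $N$ points with error $\varepsilon\|u\|_\infty$ in $O(N\log^C(N/\varepsilon))$ operations. The algorithm uses a precomputed table of $O(\log^C(1/\varepsilon))$ numbers that does not depend on the grid.*

*If they fail, then for all large $N$*

$$W_G(N,N^{-C})\ge c\,N^{1+\frac{2}{d(d+1)}}. \tag{2}$$

*For kernels defined with algebraic coefficients, condition 1 is decidable.*

**Theorem 2.** *Let $d=2$, and let $G$ be as in Theorem 1 and violate condition 1.*

*(a) For every $\nu>0$, $W_G(N,\varepsilon)=O(N^{4/3+\nu}\log^C(1/\varepsilon))$. Thus the exponent in (2) is sharp.*

*(b) Suppose that an algorithm evaluates (1) at $N$ points with error $\varepsilon\|u\|_\infty$, for piecewise constant $u$ on every grid with $N$ cells, in $O(N^\theta\log^C(N/\varepsilon))$ operations, $\theta\ge1$. Then one can decide in $O(N^\theta\log^{C'}(nN))$ operations whether one of $N$ points lies on one of $N$ lines, where coordinates, slopes and intercepts are integers bounded by $n$.*

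Operations are exact real arithmetic and comparisons. The bound (2) is unconditional, but it concerns block approximations, such as $\mathcal H$-matrices with arbitrary clustering. It does not cover nested bases, overlapping blocks or Fourier methods. Theorem 2(b) applies to every algorithm. The problem in it is Hopcroft's, for which we know of no algorithm with exponent below $4/3$; see [11].

Several earlier results are related. Alman, Chu, Schild and Song [1] classify radial kernels, under a complexity hypothesis, in dimensions that grow with $N$. Erickson [14] bounds partitioning algorithms for point–line incidences. Parcet, de la Salle and Tablate [19] show that curvature of a smooth jump obstructs boundedness of the associated Schur multiplier. Here the dimension is fixed and the singularities may have any codimension and degeneracy. Their real location does not decide the matter: Section 6 gives a kernel that satisfies (2) although it is analytic except at one point.

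Sections 2 and 3 derive the algorithm and condition 4 from condition 3. Section 4 proves $1\Rightarrow2\Rightarrow3$. Section 5 proves (2), and hence $4\Rightarrow1$. Theorem 2 is proved in Appendix B.

## 2. Discretization

Assume condition 3 and extend $G_\varepsilon$ by zero. Replacing $G$ by $G_\varepsilon$ changes (1) by at most $\varepsilon\|u\|_\infty$, and each row of $A$ by at most $\varepsilon$ in $\ell^1$. Following [9, 10], introduce integrated kernels

$$G_\varepsilon^l(t)=\int_{\mathbb R_+^d}G_\varepsilon(t+z)\frac{z^l}{l!}\,dz .$$

The indicator of $\Omega_j$ is a signed sum of the indicators of the orthants at its $2^d$ corners. Expanding the polynomial $u_j=u|_{\Omega_j}$ at each corner gives

$$\int_{\Omega_j}G_\varepsilon(y-x)u_j(y)\,dy=\sum_{y\text{ corner of }\Omega_j}\ \sum_l\pm\,\partial^lu_j(y)\,G^l_\varepsilon(y-x). \tag{3}$$

Each $G_\varepsilon^l$ is continuous and piecewise polynomial. Indeed, for a simplex $\Sigma$, the combinatorial type of $\Sigma\cap(t+\mathbb R^d_+)$ is constant on the cells of an arrangement of $O(1)$ hyperplanes, and on each cell its vertices are affine in $t$. Triangulate the arrangement of all these hyperplanes. This partitions $[-1,1]^d$ into polylogarithmically many relatively open simplices, on each of which all the required $G_\varepsilon^l$ are polynomials of polylogarithmic degree. These data form the precomputed table.

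## 3. Fast evaluation of discrete transforms

Classify the pairs $(x_i,\Omega_j)$ by the $2^d$ simplices that contain the differences $y-x_i$ in (3). There are polylogarithmically many classes. Membership of a class is a conjunction of $O(1)$ comparisons between a number attached to $i$ and a number attached to $j$.

For one comparison, sort the numbers jointly, breaking ties according to whether the comparison is strict, and bisect recursively. This partitions the pairs into products on which the comparison has a constant outcome. Each index occurs in $O(\log N)$ products. Repeating the construction inside each product, as in a range tree [4], partitions a class into products in which each index occurs $O(\log^CN)$ times.

On such a product, (3) is a polynomial in $x_i$ of polylogarithmic degree, with coefficients depending only on $j$. The block therefore has polylogarithmic rank. Its contribution is obtained by summing the coefficients over $j$ and evaluating at each $x_i$. This proves condition 4 and the operation count in Theorem 1.

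## 4. Kernel approximation

The *complexity* of a semialgebraic set or map is a bound on the number and degrees of its defining polynomials. We use the following standard facts [3].

- First-order formulas define semialgebraic sets, effectively, and choices can be made semialgebraically.
- Connected components of sets of bounded complexity have computably bounded complexity. One can quantify over sets of bounded complexity through their coefficients.
- A semialgebraic function of $\eta\downarrow0$ has a convergent Puiseux expansion. In particular it has a limit, possibly infinite, and it either vanishes eventually or lies in modulus between two powers of $\eta$.

Choose a squarefree polynomial $F(t,z)$ with $F(t,G(t))=0$ off a hypersurface. Choose a real polynomial $P\ne0$ that vanishes on the faces of $\Theta$ and wherever $G$ is not analytic, and that is divisible by the leading coefficient and the discriminant of $F(t,\cdot)$. Then $G$ and its derivatives continue analytically along any holomorphic image of a polydisc that avoids $\{P=0\}$. On bounded sets the continuations satisfy

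$$|G|\le C/|P|. \tag{4}$$

Off $\{P\circ T=0\}$, the graph of a holomorphic extension of $G\circ T$ to a polydisc is a connected component of $\{F(T\zeta,z)=0\}$. Such extensions therefore have bounded complexity. It follows that $\rho(G\circ T,z)$ is semialgebraic in $(T,z)$ and that condition 1 is a first-order statement. This proves the decidability claim. Note also that $\rho$ is 1-Lipschitz in $z$.

A *chart* is a semialgebraic holomorphic map $\varphi:D(0,1)\to\mathbb C^d\setminus\{P=0\}$, real at real points, whose image lies in no hyperplane. The next three lemmas are proved in Appendix A. The first is a Bernstein inequality of the kind studied in [20]. The second is a simple form of the analytic parametrizations of [5, 22].

**Lemma 3.** *Let $f$ be holomorphic on $D(0,1)$, of complexity at most $\beta$, and let $U\subset[-\frac12,\frac12]^d$ be open and nonempty. Then*

$$\sup_{D(0,3/4)}|f|\le C_{\beta,U}\int_U|f|.$$

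*If $f$ has no zeros, then $|f(w)-f(0)|\le C_\beta|w||f(0)|$ for $|w|\le\frac12$.*

**Lemma 4.** *There is a $\beta$ such that, for each fixed $a\in(0,1)$, all of $\Theta$ but a set of measure $\delta$ is covered by $O(\log^d(1/\delta))$ sets $\varphi([-a,a]^d)$, where $\varphi$ is a chart of complexity at most $\beta$.*

**Lemma 5.** *Let $T_\eta$ be a semialgebraic family of affine bijections with $T_\eta z\in\Theta\setminus\{P=0\}$. Suppose that $\partial^\alpha(G\circ T_\eta)(z)=O_\alpha(\eta^{-|\alpha|/2})$ for all but finitely many $\alpha$. Then for small $\eta$ the Taylor series of $G\circ T_\eta$ at $z$ converges on $D(z,c\eta^{1/2})$.*

The moment curve enters as follows. Consider a real analytic map on a connected domain whose image lies in no hyperplane. Any small ball of the domain contains an analytic arc whose image $\gamma$ lies in no hyperplane: let it pass close to $d+1$ points with affinely independent images. The Wronskian of $\gamma'$ is then not identically zero, so we may assume $\gamma'(0),\dots,\gamma^{(d)}(0)$ independent. Put

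$$S_\sigma z=\gamma(0)+\sum_{j=1}^d\sigma^jz_j\,\gamma^{(j)}(0)/j! .$$

Then $S_\sigma\Gamma(s)=\gamma(\sigma s)+O(\sigma^{d+1})$, and the linear part of $S_\sigma^{-1}$ has norm $O(\sigma^{-d})$. Hence, for any $f$,

$$\rho(f\circ S_\sigma,\Gamma(s))\le C\sigma+C\sigma^{-d}\rho(f,\gamma(\sigma s)),\qquad 0\le s\le1. \tag{5}$$

Stratify $\Theta\cap\{P=0\}$ into connected analytic manifolds, compatibly with the set $\{\rho(G,\cdot)=0\}$. The strata of dimension $d-1$ inside that set are called *walls*. A wall is *flat* if it lies in a hyperplane, whose equation then divides $P$. By (5), a wall that is not flat violates condition 1.

Suppose all walls are flat. On a cube mapped by $T$ into $\Theta$ and off their hyperplanes, $G\circ T$ agrees almost everywhere with a function analytic outside a closed set of codimension two. The complement of that set is connected. The identity theorem gives:

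$(*)$ *If the Taylor series of $G\circ T$ at the centre $z$ of such a cube, of radius $r$, converges on $D(z,r)$, then $\rho(G\circ T,z)\ge r$.*

Charts may be thin and strongly curved. The main step is that under condition 1 they can be replaced by straight boxes. For a chart $\varphi$ with $\varphi(0)\in\Theta$, choose $w_1,\dots,w_d\in[-\frac12,\frac12]^d$ to maximize $|\det(\varphi(w_i)-\varphi(0))|$, and put

$$T_\varphi z=\varphi(0)+\sum_i z_i\,(\varphi(w_i)-\varphi(0)),\qquad\psi=T_\varphi^{-1}\circ\varphi .$$

Then $\psi(0)=0$, $\psi(w_i)=e_i$, and $|\psi|\le1$ on $[-\frac12,\frac12]^d$ by Cramer's rule. By Lemma 3, $|\psi|\le C_\beta$ on $D(0,3/4)$.

**Proposition 6.** *Under condition 1 there is a $c_\beta>0$ such that $\rho(G\circ T_\varphi,0)\ge c_\beta$ for all such charts of complexity at most $\beta$.*

*Proof.* Apply the second part of Lemma 3 to $\ell\circ\varphi$, where $\ell$ is the affine equation of a wall or a face. It shows that $T_\varphi([-c,c]^d)$ lies in $\Theta$ and misses the hyperplanes of the walls.

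If the claim fails, there is a semialgebraic family $\varphi_\eta,T_\eta,\psi_\eta$ such that $f_\eta=G\circ T_\eta$ satisfies $\rho(f_\eta,0)<\eta$. The maps $\psi_\eta$ converge pointwise, hence locally uniformly on $D(0,3/4)$, to a holomorphic map $\psi_0$. Its real image contains $0,e_1,\dots,e_d$, so it lies in no hyperplane.

Suppose that $\rho(f_\eta,\psi_0(w))\to0$ for every $w\in[-\frac12,\frac12]^d$. By the Lipschitz property the convergence is uniform. Take $\gamma$ in the image of $\psi_0$, close to $0$. For small $\sigma$ the map $T_\eta S_\sigma$ is admissible. Letting $\eta\to0$ and then $\sigma\to0$ in (5) contradicts condition 1.

Hence, for small $\eta$, $f_\eta$ extends holomorphically to a fixed polydisc about some point $\psi_0(w_*)$. By Lemma 3 it is bounded on a smaller polydisc by $C\|G\|_{L^1}/|\det T_\eta|\le\eta^{-C_0}$. Cauchy's estimate gives

$$|(\partial^\alpha f_\eta)(\psi_\eta(w))|\le C_\alpha\eta^{-C_0}$$

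for $w$ in a fixed real open set $U\subset[-\frac12,\frac12]^d$.

Since $\varphi_\eta$ avoids $\{P=0\}$, the function $(\partial^\alpha f_\eta)\circ\psi_\eta$ is holomorphic on all of $D(0,1)$, with complexity independent of $\eta$. Lemma 3 transfers the estimate from $U$ to $w=0$. Thus $\partial^\alpha f_\eta(0)=O_\alpha(\eta^{-C_0})$ for every $\alpha$, with $C_0$ independent of $\alpha$. Lemma 5 and $(*)$ now give $\rho(f_\eta,0)\ge c\eta^{1/2}$, a contradiction. ∎

Since $|\psi(w)|\le C|w|$, a fixed small $a$ ensures that $\varphi([-a,a]^d)\subset T_\varphi([-c_\beta/4,c_\beta/4]^d)$. Lemma 4 then gives condition 2.

Now assume condition 2. By Lemma 3, on each parallelepiped the Taylor polynomial of degree $k$ has $L^1$ error at most $C2^{-k}\|G\|_{L^1}$. The uncovered set contributes at most $\delta^{1-1/q}\|G\|_{L^q}$. Take $\delta=\varepsilon^C$ and $k=\lceil C\log(1/\varepsilon)\rceil$. Triangulate the arrangement of the facet hyperplanes, and choose on each covered simplex one of the available polynomials. This gives condition 3.

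## 5. Lower bounds on the work

Assume from now on that condition 1 fails.

**Lemma 7.** *At least one of the following holds.*

*(J) Near a point of a non-flat wall, $G$ equals $g_+$ on one side and $g_-$ on the other, where $g_+\ne g_-$ are analytic in a full neighbourhood.*

*(R) There is a semialgebraic family of admissible maps $T_\eta$ with the following property. For all but finitely many $s\in[0,1]$, and for small $\eta$, $P(T_\eta\Gamma(s))\neq0$ and the Taylor series of $G\circ T_\eta$ at $\Gamma(s)$ does not converge on $D(\Gamma(s),\eta)$.*

*Proof.* Suppose there is a non-flat wall. The points of the wall across which the branch from a given side extends analytically form an open set. If the two sets meet, (J) holds. Otherwise one branch extends nowhere across some open piece of the wall. Take $\gamma$ in that piece, and translate $S_\sigma$ transversally by $\sigma^{d+1/2}$ towards that side. Convergence on $D(\Gamma(s),\sigma^{1/3})$ would extend the branch over a distance $c\sigma^{d+1/3}$, and so across the wall. Thus (R) holds with $\eta=\sigma^{1/3}$.

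Suppose all walls are flat. Choose admissible $T_\eta$ semialgebraically so that $\rho(G\circ T_\eta,\Gamma(s))<\eta$ on $[0,1]$ and $P\circ T_\eta\circ\Gamma\not\equiv0$. A small translation secures the second requirement. After normalization, $P\circ T_\eta\circ\Gamma$ tends to a nonzero polynomial. For each wall equation $\ell$, the normalized $\ell\circ T_\eta$ tends to a nonzero affine function, which has finitely many zeros on $\Gamma$. Outside all these zeros, $(*)$ gives (R). ∎

It suffices to work with point values. Let $Tz=t_0+Lz$ be admissible, and let $X,Y\subset[-\frac52,\frac52]^d$ be finite. With $\mathbf 1=(1,\dots,1)$, place evaluation points at $(\mathbf 1-t_0)/2+Lx$ and sources at $(\mathbf 1+t_0)/2+Ly$. They lie in $\Omega$, and their differences are $T(y-x)$. Replace each source by the cube containing it in a uniform lattice of width $n^{-C}$. Slicing one coordinate at a time completes these cubes to a grid with $O(|Y|)$ cells.

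Below, the sources will be $n^{-O(1)}$-separated. Near every difference that is used, $G$ will be $n^{O(1)}$-Lipschitz on a ball of radius $n^{-O(1)}$. Dividing by the cell volume, a block approximation of $A$ with accuracy $n^{-C'}$ then approximates the relevant values $G(T(y-x))$ to any prescribed power of $1/n$, at no greater cost.

Let $\Lambda=\prod_{i=1}^d n^{-i}\mathbb Z$, and start from $X=\Lambda\cap[0,1]^d$ and $Y=\Lambda\cap[0,2]^d$. Both have size of order $n^\kappa$, where $\kappa=d(d+1)/2$.

### 5.1. Case (R)

Write $f_\eta=G\circ T_\eta$, and let $P_\eta$ be $P\circ T_\eta$ divided by the norm of its coefficient vector. If $|z|\le3$ and $|P_\eta(z)|\ge\eta^{1/4}$, then by (4) $f_\eta$ is holomorphic on $D(z,c\eta^{1/4})$ and bounded there by $\eta^{-C_1}$.

By Lemma 5, for each $s$ in (R) there are $k>4(C_1+1)$, an integer vector $v$, a sign and an integer $B$ such that

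$$\pm\partial_v^kf_\eta(\Gamma(s))/k!\ge2\eta^{-k/2},\qquad|P(T_\eta\Gamma(s))|\ge\eta^B\qquad(0<\eta<1/B).$$

There are countably many choices. One of them therefore works on an infinite semialgebraic set of $s$, and so on an interval $J$. Let $h$ be a sufficiently high power of $\eta$. By (4) and Cauchy's estimate, for small $\eta$ and $0\le\xi\le h$,

$$\pm\partial_v^kf_\eta(\Gamma(s)+\xi v)/k!\ge\eta^{-k/2}\qquad(s\in J), \tag{6}$$

$$|\partial_v^kf_\eta(z+\xi v)|/k!\le\eta^{1-k/2}\qquad(|z|\le3,\ |P_\eta(z)|\ge\eta^{1/4}). \tag{7}$$

Take $\eta=n^{-C_2}$ with $C_2$ large. Call $(x,y)\in X\times Y$ an *edge* if $y-x\in\Gamma(J)$. Since $\Gamma(j/n)\in\Lambda$, the number $E$ of edges has order $n^{\kappa+1}$.

**Step 1: the exceptional differences lie on a hypersurface.** We use the determinant method [6]. Let $\Delta=\deg P$, and let $m$ be the number of monomials of degree at most $\Delta$. Take $m$ points of $Y-X$ with $|P_\eta|<\eta^{1/4}$. The matrix of monomials at these points is bounded, and it maps a unit vector to a vector of size $O(\eta^{1/4})$. Its determinant is thus $O(\eta^{1/4})$. It also belongs to $n^{-d\Delta m}\mathbb Z$, so it is zero. Consequently all such points are zeros of a single polynomial $Q\neq0$ of degree at most $\Delta$.

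Call edges $(x_1,y_1),\dots,(x_r,y_r)$ *independent* if $Q(y_j-x_i)\ne0$ for $i\neq j$. Then (7) holds at all these differences. By (6), the $x_i$ are distinct, and so are the $y_j$.

**Step 2: a block with $a$ rows, $b$ columns and more than $2d\Delta r(a+b)$ edges contains $r$ independent edges.** Delete vertices of low degree to obtain a nonempty subgraph with all degrees greater than $2d\Delta r$. Given $j<r$ independent edges, set

$$R(x,y)=\prod_{i\le j}Q(y-x_i)\,Q(y_i-x).$$

As in [12], consider walks from a fixed row $x_0$ of the subgraph:

$$x(s)=x_0+\sum_{i=1}^{2d}(-1)^{i+1}\Gamma(s_i),\qquad y(s)=x(s)+\Gamma(s_{2d+1}).$$

Both maps have Zariski dense image, by the Vandermonde determinant. Hence $R(x(s),y(s))$ is a nonzero polynomial, of degree at most $2d\Delta j$ in each $s_i$. Choose $s_1,s_2,\dots$ in turn from the edges at the current vertex. At each stage at most $2d\Delta j$ values make the remaining polynomial identically zero, and these can be avoided. The last edge of the walk has $R\neq0$ and extends the family.

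**Step 3: a random shift gives every independent family high rank.** Put $K=25kE^2$. For each $y\in Y$ choose $\xi_y$ independently and uniformly from $\{h/K,2h/K,\dots,h\}$, and move the source to $y+\xi_yv$. Put $\omega=\eta(h/K)^k/(k+1)$, which is at least $n^{-O(1)}$.

Fix $r$ independent edges. Their $r\times r$ matrix has columns $M_j(\xi_{y_j})$, where

$$M_j(\xi)=\big(f_\eta(y_j+\xi v-x_i)\big)_{i\le r}.$$

Let $V\subset\mathbb R^r$ be a subspace. Suppose $M_j(\xi)$ is within $\omega$ of $V$ for $k+1$ of the possible shifts. Their divided difference is then within $\eta$ of $V$. By (6), (7) and the mean value theorem, $e_j$ is within $2\eta$ of $V$. Since $2\eta E<1$, diagonal dominance shows that this can hold for at most $\dim V$ indices $j$.

Suppose that the matrix is entrywise within $\omega/(E+1)$ of one of rank at most $r/4$. In the latter choose a column basis $I$ of maximal volume, so that all columns are combinations of it with coefficients bounded by one. Then every $M_j(\xi_{y_j})$ is within $\omega$ of

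$$V=\operatorname{span}\{M_i(\xi_{y_i}):i\in I\}.$$

Fix $I$ and condition on its shifts. For at least $r/2$ indices outside $I$, the probability of landing within $\omega$ of $V$ is at most $k/K$, independently. Summing over $I$, the probability for this family is at most $2^r(k/K)^{r/2}=(2/(5E))^r$.

There are at most $E^r$ families of size $r$, and $\sum_{r\ge1}(2/5)^r<1$. We can therefore fix shifts for which every independent family of size $r\geq1$ forces rank greater than $r/4$.

Now take any sufficiently accurate block approximation. A block of rank zero contains no edge. A block of rank $r_b\ge1$ does not contain $4r_b$ independent edges, so by Step 2 it has at most $8d\Delta r_b(|I_b|+|J_b|)$ edges. The cost is at least $E/(8d\Delta)\ge cn^{\kappa+1}$. Choosing $n$ of order $N^{1/\kappa}$ gives (2).

### 5.2. Case (J)

Choose a generic point of the wall, and affine coordinates in which the wall is $\tau=0$, with $\tau=t_2-t_1^2+O(t_1^3)$ on the plane $t_3=\dots=t_d=0$. There $g_+-g_-$ is $\tau^\mu$ times a nonvanishing analytic function, for an integer $\mu\ge0$. One branch is not identically zero, and it too is a power of $\tau$ times a nonvanishing function. Say it is the branch $g_+$ on $\tau>0$. In the other case, reverse the shift below and interchange concave and convex.

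Use the sets $X,Y$ for dimension two, the scaling $t=(n^{-4}z_1,n^{-8}z_2)$, and a shift of all sources by $n^{-2}/2$ in $z_2$. For $z=y-x$,

$$z_2-z_1^2=(y_2-y_1^2)-(-2x_1y_1+x_2+x_1^2). \tag{8}$$

This is the height of the point $(y_1,y_2-y_1^2)$ above the line with slope $-2x_1$ and intercept $x_2+x_1^2$. It belongs to $n^{-2}\mathbb Z$. There are of order $n^3$ points and lines, and at least $cn^4$ incidences. After the shift, an incidence has $\tau\asymp n^{-10}$, and a point below a line has $\tau\le-cn^{-10}$.

Suppose that a block with $a$ lines and $b$ points has more than $2r(a+b)$ incidences. Perform $2r$ rounds of deletions. In each round, delete the rightmost incidence on every line, and then the incidence of least slope at every point. Some incidence survives. Tracing the deletions backwards from it produces points $p_0,\dots,p_{2r}$ from left to right, and lines $\ell_i\ni p_{i-1},p_i$ with strictly decreasing slopes. By concavity, $p_{2j}$ is strictly below $\ell_{2i}$ for $j\ne i$.

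On these $r$ points and lines, the kernel matrix is that of $g_-$ plus a diagonal matrix with entries of modulus at least $cn^{-10\mu}$. A Taylor polynomial of fixed degree approximates $g_-$ to within $n^{-10\mu-10}$, and its matrix has rank at most a constant $r_0$. An accurate approximation thus has rank at least $r-r_0$ on the block. Moreover $|g_+|\ge n^{-O(1)}$ at incidences, so a block of rank zero contains none.

Each block therefore has $O(r_b(|I_b|+|J_b|))$ incidences. The cost is at least $cn^4$, which is of order $N^{4/3}$. This implies (2) and completes the proof of Theorem 1. ∎

## 6. Examples

*Convex factors.* Let $G$ be built by sums and products from polynomials, indicators of polytopes and rational powers of $|Q_i|$. Suppose each polynomial $Q_i$ is affine, or comparable on $\Theta$ to a nonnegative convex polynomial. For any normalized limit of $Q_i\circ T$, the zero set in $[-5,5]^d$ is convex with empty interior. It lies in a hyperplane and meets $\Gamma$ in at most $d$ points. By compactness, all normalized factors are bounded away from zero at some point of $\Gamma([0,1])$, uniformly in $T$. So condition 1 holds. This covers the contact kernel $(t_1^2+t_2^2)^{-1/2}$ of [10] and anisotropic kernels such as $(t_1^4+t_2^2)^{-1/2}$.

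*Spherical cut-offs.* A semialgebraic kernel that is not analytic across a sphere in $\Theta$ has a non-flat wall and satisfies (2). This holds however many continuous derivatives it has there. Only the accuracy exponent $C$ is affected.

*An isolated singularity.* For small rational $a>0$ and integer $m\ge1$, let

$$G(t)=\big((t_2-t_1^2)^2+t_1^{2m}\big)^{-a}.$$

This kernel is analytic except at the origin. For $m=1,2$ the base is comparable to $t_1^{2m}+t_2^2$, so the work is quasi-linear. For $m\ge3$ take $Tz=(\eta z_1,\eta^2z_2)$. Then $G\circ T$ blows up at a complex point within $\eta^{m-2}$ of each $\Gamma(s)$. Condition 1 fails, and the exponent of compression is $4/3$.

## 7. Conclusion

For semialgebraic convolution kernels in $L^q$, $q>1$, one property of the continuum kernel decides whether block low-rank compression is quasi-linear on all rectangular grids. When it holds, the kernel is analytic on polylogarithmically many straight anisotropic boxes that cover all but a negligible set, and integrated kernels give a fast algorithm. When it fails, the worst-case cost grows by a power of $N$ that is bounded below in terms of the dimension alone. The exponent in (2) is sharp for $d=2$. Its sharpness for $d\ge3$, and the classification of kernels that are not translation invariant, are not settled here.

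## References

1. J. Alman, T. Chu, A. Schild and Z. Song, Algorithms and hardness for linear algebra on geometric graphs, *Proc. FOCS* (2020).
2. M. Artin, On the solutions of analytic equations, *Invent. Math.* 5 (1968).
3. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.
4. J. L. Bentley, Multidimensional divide-and-conquer, *Comm. ACM* 23 (1980).
5. G. Binyamini and D. Novikov, Complex cellular structures, *Ann. of Math.* 190 (2019).
6. E. Bombieri and J. Pila, The number of integral points on arcs and ovals, *Duke Math. J.* 59 (1989).
7. B. Chazelle and J. Friedman, A deterministic view of random sampling and its use in geometry, *Combinatorica* 10 (1990).
8. A. Brandt and A. A. Lubrecht, Multilevel matrix multiplication and fast solution of integral equations, *J. Comput. Phys.* 90 (1990).
9. A. Brandt and C. H. Venner, Multilevel evaluation of integral transforms with asymptotically smooth kernels, *SIAM J. Sci. Comput.* 19 (1998).
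10. E. H. van Brummelen and C. H. Venner, Multilevel evaluation of multidimensional integral transforms with asymptotically smooth kernels, arXiv:1606.06035.
11. T. M. Chan and D. W. Zheng, Hopcroft's problem, log* shaving, 2D fractional cascading, and decision trees, *Proc. SODA* (2022).
12. M. Christ, Convolution, curvature, and combinatorics: a case study, *Int. Math. Res. Not.* (1998).
13. K. L. Clarkson, H. Edelsbrunner, L. J. Guibas, M. Sharir and E. Welzl, Combinatorial complexity bounds for arrangements of curves and spheres, *Discrete Comput. Geom.* 5 (1990).
14. J. Erickson, New lower bounds for Hopcroft's problem, *Discrete Comput. Geom.* 16 (1996).
15. I. G. Graham, L. Grasedyck, W. Hackbusch and S. A. Sauter, Optimal panel-clustering in the presence of anisotropic mesh refinement, *SIAM J. Numer. Anal.* 46 (2008).
16. L. Greengard and V. Rokhlin, A fast algorithm for particle simulations, *J. Comput. Phys.* 73 (1987).
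17. W. Hackbusch, A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I, *Computing* 62 (1999).
18. W. K. Hayman, *Multivalent Functions*, 2nd ed., Cambridge University Press, 1994.
19. J. Parcet, M. de la Salle and E. Tablate, The local geometry of idempotent Schur multipliers, *Forum Math. Pi* 13 (2025).
20. N. Roytwarf and Y. Yomdin, Bernstein classes, *Ann. Inst. Fourier* 47 (1997).
21. E. Tyrtyshnikov, Mosaic-skeleton approximations, *Calcolo* 33 (1996).
22. Y. Yomdin, Analytic reparametrization of semi-algebraic sets, *J. Complexity* 24 (2008).

## Appendix A

*Proof of Lemma 3.* On a complex line through $0$, the function $f$ is constant or takes each value at most $p=p(\beta)$ times. Cartwright's theorem [18, Ch. 2] states that a $p$-valent function $\sum a_j\lambda^j$ on the unit disc is bounded by $C_p\max_{j\le p}|a_j|\,(1-|\lambda|)^{-2p}$. Hence

$$\sup_{D(0,7/8)}|f|\le C\sup_{D(0,3/4)}|f|.$$

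The functions with supremum one on $D(0,3/4)$ thus form a normal family on $D(0,7/8)$ with no zero limit. A nonzero limit cannot vanish on $U$. This proves the first claim.

For the second, let $M$ be the supremum on $D(0,3/4)$. By the first claim, $|f|\ge cM$ somewhere in $[-\frac12,\frac12]^d$. Harnack's inequality for $\log(M/|f|)$ gives $|f(0)|\ge c'M$. Now apply Cauchy's estimate. ∎

*Proof of Lemma 4.* We prove the statement for every nonzero real $P$, by induction on $d$, the case $d=0$ being trivial. It suffices to take $a=\frac12$, since a chart can be subdivided into boundedly many maps $w\mapsto\varphi(w_0+cw)$.

Replace $P$ by the squarefree part of $t_dP$. Apply the induction hypothesis to the product of its leading coefficient and discriminant in $t_d$. Over a resulting chart $\varphi'$, the roots $\theta_i$ are distinct holomorphic functions of bounded complexity, and one of them is $0$. By Lemma 3 and subdivision, we may assume that any two values of a difference $\theta_i-\theta_j$ differ by at most one sixth of the modulus of either. The function $\theta_j^*(w)=\overline{\theta_j(\bar w)}$ is also a root. Put $m_j=(\theta_j+\theta_j^*)/2$.

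Let $t=(\varphi'(w'),t_d)\in\Theta$, and let $\theta_j(w')$ be the root nearest to $t_d$, at distance $r\le1$. Discarding the points with $r<c\delta$ loses measure $O(\delta)$. Write $t_d=m_j(w')+b$, so that $|b|\le r$. We have

$$m_j+b-\theta_i=b+\tfrac12(\theta_j^*-\theta_j)+(\theta_j-\theta_i).$$

Throughout the polydisc, this differs from its value at $w'$ by at most $(r+2|t_d-\theta_i(w')|)/6$. Its modulus is therefore at least $r/2$.

Choose a power of two $r'\in(r/16,r/8]$, and $b'\in r'\mathbb Z$ with $|b-b'|\le r'/2$. Then

$$\varphi(w,w_d)=\big(\varphi'(w),\ m_j(w)+b'+r'w_d\big) \tag{A.1}$$

is a chart, and it covers $t$ with $|w_d|\le\frac12$. There are $O(\log(1/\delta))$ choices of $(j,r',b')$ for each $\varphi'$. ∎

*Proof of Lemma 5.* Put $\eta=\lambda^{2m}$, with $m$ chosen so that the entries of $T_\eta$ and $G(T_\eta z)$ are convergent Laurent series in $\lambda$. By implicit differentiation of $F=0$, so are the Taylor coefficients $a_\alpha(\lambda)$, on a common punctured disc. By hypothesis, for some integer $B$,

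$$\Phi(\lambda,\zeta)=\lambda^B\sum_\alpha a_\alpha(\lambda)\lambda^{m|\alpha|}\zeta^\alpha$$

is a formal power series in $(\lambda,\zeta)$. It satisfies $F(T_\eta(z+\lambda^m\zeta),\lambda^{-B}\Phi)=0$. After multiplication by a power of $\lambda$, this is a nontrivial polynomial equation with convergent coefficients.

By Artin's theorem [2], a formal solution of an analytic equation agrees to any given order with a convergent solution. Our equation has only finitely many solutions, so $\Phi$ converges. This is the claim. ∎

## Appendix B

*Proof of Theorem 2(a).* For $d=2$, the charts (A.1) are affine in the first coordinate. Their cells lie between vertical translates of finitely many fixed semialgebraic graphs. By Lemma 3, $G\circ\varphi$ has exponentially convergent Taylor approximations on $[-\frac14,\frac14]^2$. Substitute $w=\varphi^{-1}(t)$, with $m_j$ replaced by a Taylor polynomial, and make the cells disjoint by vertical decomposition. Then $G$ is approximated in $L^1$ by a sum of polylogarithmically many terms

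$$p(t)\,\mathbf 1[t_1\in I,\ \vartheta(t_1)<t_2<1].$$

Here $p$ has polylogarithmic degree and coefficients of size at most $\exp(\mathrm{polylog})$. The function $\vartheta$ is a constant or strictly monotone piece of one of the translated graphs.

The integrated kernel of one term, for $l=0$, is

$$\int_{I\cap(t_1,\infty)}\tilde p\big(s,\max(\vartheta(s),t_2)\big)\,ds,\qquad \tilde p(s,b)=\int_b^1p(s,s')\,ds' .$$

Split the integral at $\vartheta^{-1}(t_2)$. On each of $O(1)$ regions of bounded complexity, it is a sum of terms $\pm H(e)$ and polynomials in $(e,t_2)$. Here $H'(s)=\tilde p(s,\vartheta(s))$, and $e$ is $t_1$, $\vartheta^{-1}(t_2)$ or an endpoint of $I$.

By Puiseux expansion and geometric grading, $\vartheta$ and $\vartheta^{-1}$ can be approximated uniformly to within $\exp(-L)$ by piecewise polynomials with degree and number of pieces $O(L)$. Substitute these, with $L$ polylogarithmic, and take a common vertical decomposition. The full integrated kernel is then within $\varepsilon/(8N)$ of a function that is polynomial, of polylogarithmic degree, on each of polylogarithmically many sets of bounded complexity.

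Classify the pairs by their four corner differences, as in Section 3. A class is determined by the signs of $m=O(1)$ polynomials of bounded degree, each evaluated at one corner difference. Let $w_m(N)$ be the total size $\sum(|I_b|+|J_b|)$ needed for a partition into products with constant signs.

We use the planar cutting lemma [7, 13]. For $N$ algebraic curves of bounded degree, the plane can be divided into $O(r^2\log^2r)$ connected cells, each crossed by at most $N/r$ curves. Apply it to the last polynomial, first in the plane of the evaluation points and then in that of the corners. Each time, split the points within cells into groups containing at most a fraction $r^{-2}$ of them. This gives

$$w_m(N)\le Cr^4\log^4r\;w_m(\lceil N/r^3\rceil)+C_r\,w_{m-1}(N),\qquad w_0(N)=2N.$$

For large fixed $r$ we obtain $w_m(N)=O(N^{4/3+\nu/2})$. Each resulting block has polylogarithmic rank, which proves the claim. ∎

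*Proof of Theorem 2(b).* By (8), encode the lines as vectors $x$ and the points as vectors $y$. Then $z=y-x$ has $z_1=O(n)$ and $z_2=O(n^2)$, and $z_2-z_1^2$ is an integer that vanishes exactly at incidences.

In case (J), use $t=(\delta z_1,\delta^2z_2)$ with $\delta=(nN)^{-C}$, and put $h=\delta^{5/2}$. Replace each source by the difference stencil of order $\mu+1$ with nodes shifted by $(\frac12-j)he_2$, $0\le j\le\mu+1$. A non-incident pair has all nodes on one side of the wall and contributes $O(h^{\mu+1})$. An incident pair has exactly one node above the wall. It contributes at least $ch^\mu$ in modulus, with a fixed sign.

In case (R), $P_\eta$ converges at a polynomial rate to a nonzero polynomial $(z_2-z_1^2)^mP_1$ with $P_1\circ\Gamma\not\equiv0$. Choose $s_0$ in the interior of $J$ with $P_1(\Gamma(s_0))\ne0$. The affine map

$$z\mapsto(s_0+\delta z_1,\ s_0^2+2s_0\delta z_1+\delta^2z_2),\qquad\delta=c/n,$$

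moves all differences close to $\Gamma(s_0)$ and multiplies $z_2-z_1^2$ by $\delta^2$. With $\eta=(nN)^{-C}$, incident pairs satisfy (6) and all other pairs satisfy (7). Replace each source by a difference stencil of order $k$ in the direction $v$.

In both cases, realize the stencil weights as a piecewise constant function on small cubes, as in Section 5. The contributions of incidences have the same sign, and each dominates the sum of all non-incident contributions at that evaluation point. One evaluation with accuracy $(nN)^{-O(1)}$, on a grid with $O(N)$ cells, therefore detects an incidence. The grid is built in $O(N\log(nN))$ operations, since a fixed truncation of the Puiseux series of $T_\eta$ is accurate enough. ∎
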